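# Control of large disordered excitable lattices in two and three dimensions is optimal above the critical eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excitable networks are thought to be easiest to control at criticality, where the largest eigenvalue $\lambda$ of the weight matrix equals one. The evidence comes from randomly wired networks, whereas cortex is laid out in space. Here we find the weakest signal that controls $N$ stochastic excitatory and inhibitory binary neurons, arranged in locally coupled columns of $K$ on a $d$-dimensional lattice of side $L$, with independent random output weights. Our results hold as $K\to\infty$, for couplings tending to one and $N^3\le\exp(K^{1/10})$. For $d=2,3$ and $L\gg\xi=K^{1/(4-d)}$, we prove that there is a threshold strength of order $|\lambda-\lambda_*|+K^{-2/(4-d)}$. Well above it, a single proportional feedback signal holds any target firing rate. Well below it, no controller can hold a rate that is not close to zero or to one other value, even if it observes and drives every neuron separately. The optimal eigenvalue satisfies $\lambda_*-1\asymp[\log(L/\xi)/K]^{2/(4-d)}$. Thus some strengths give full control at $\lambda_*$ and leave the network nearly silent at $\lambda=1$. For $d\ge4$, or for $L\ll\xi$, a gain well above $(\log N)/N$ already gives control at $\lambda=1$ over times polynomial in $N$.

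---

The hypothesis that cortex works near a critical point draws much of its appeal from the things that critical networks do well [1,2]. In models of excitable nodes, this point is identified by the condition $\lambda=1$ [3,4]. Finlinson, Shew, Larremore, and Restrepo [5] added control to the list of its benefits. After replacing the weight matrix by an ensemble average, they found that at $\lambda=1$ an arbitrarily weak global feedback holds the firing rate with no steady-state error. This works for all targets up to $\langle k\rangle/k_{\max}$, the ratio of the mean to the largest in-degree. They also observed that heavy-tailed degrees displace the optimum.

That average erases space, and there are reasons to expect space to matter. Weak quenched disorder destroys the coexistence of macroscopic states in low-dimensional equilibrium systems [6–8], and simulations suggest the same for absorbing transitions [9]. Localized eigenvectors and rare regions are known to blur the meaning of $\lambda=1$ [10–12]. Dimension also limits feedback in linear networks [13]. To our knowledge, however, the signal needed to control a noisy, saturating, disordered lattice has not been determined. In this Letter we determine its order of magnitude over all controllers, for a lattice of columns with inhibition. In two and three dimensions it does not vanish as the lattice grows, and it is not smallest at $\lambda=1$.

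We use the binary nodes of Refs. [4,5]. Each site of the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, $d\ge2$, carries a column of $K$ nodes, so $N=KL^d$. Writing $x_n$ for the site of node $n$, we let node $m$ send node $n$ the stimulus

$$A_{nm}=\frac gK\,P(x_n,x_m)\,w_m. \tag{1}$$

Here $g$ is the coupling. The kernel $P$ is a fixed, symmetric, translation-invariant probability kernel of finite range, positive on nearest neighbors, with $P(x,x)\ge1/2$. The weights $w_m$ are i.i.d. with mean one. Their density is supported on a bounded interval, where it lies between two positive constants. Nodes with $w_m<0$ are inhibitory. An example is the weight law of Ref. [4], with magnitudes uniform on $[0,10/3]$ and 20% negative signs. Equation (1) is an averaged matrix of the kind used in Ref. [5], multiplied by a spatial kernel.

Given the past, the nodes update independently:

$$s_n^{t+1}=1\ \text{ with probability }\ \sigma\Big(\sum_mA_{nm}s_m^t+u_n^t\Big), \tag{2}$$

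and $s_n^{t+1}=0$ otherwise, where $\sigma(y)=\min(1,\max(0,y))$. The activity is $S^t=N^{-1}\sum_ns_n^t$. A *controller of strength $a$* is any rule that chooses $u^t\in[-a,a]^N$ from the matrix $A$ and the history of all nodes. The *proportional controller* of Ref. [5] is $u_n^t=\mu(\hat S-S^t)$, with gain $\mu$ and target $\hat S\in[0,1]$. It has strength $\mu$.

All limits are taken as $K\to\infty$, with $L\to\infty$ and a time horizon $T$ such that

$$N^3\le T\le\exp(K^{1/10}). \tag{3}$$

Fix $0<\epsilon<1$. We say that $\hat S$ is *held* if $|S^t-\hat S|\le\epsilon$ for all $T\le t\le2T$. "With high probability" (w.h.p.) refers to both the weights and the firing, and is uniform in the initial state, target, and controller. We write $a\ll b$ for $a/b\to0$, and $a\asymp b$ when the ratio is bounded above and below. Positive constants $c,C$ never depend on $K$ or $L$.

For $d\le3$ put $\xi=K^{1/(4-d)}$. Our main result gives the threshold for control.

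**Theorem 1.** *Let $d\in\{2,3\}$ and $L\gg\xi$, and assume (3). There is a deterministic $g_*=g_*(K)\to1$ with the following property. Suppose that the coupling, which may depend on the weights, satisfies w.h.p.*

$$|g-g_*|+K^{-2/(4-d)}\asymp\beta \tag{4}$$

*for a deterministic $\beta\to0$.*

*(a) If $\beta\ll\mu\le1$, the proportional controller holds any target $\hat S\in[0,1]$ w.h.p.*

*(b) If $a\ll\beta$, there is a number $S_*$, not depending on the controller or the initial state, such that the following holds w.h.p. under any controller of strength $a$. Either $S^t\le\epsilon$ for some $t\in[T,2T]$, or $|S^{2T}-S_*|\le\epsilon$. In particular, a held target lies within $2\epsilon$ of $0$ or of $S_*$.*

Thus the controllable range collapses from the whole interval to at most two points. The threshold has the same order for one broadcast signal as for $N$ separate signals with full information. Next we locate the optimum in terms of the largest eigenvalue $\lambda$ of $A$.

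**Theorem 2.** *Let $d\in\{2,3\}$ and $L\gg\xi$, and assume (3). The value $\lambda_*$ of $\lambda$ at $g=g_*$ satisfies w.h.p.*

$$\lambda_*-1\asymp\beta_1:=\Big[\frac{\log(L/\xi)}{K}\Big]^{2/(4-d)}. \tag{5}$$

*If $g$ is tuned so that $\lambda=1$, Theorem 1 applies with $\beta=\beta_1$. In that case, under any controller of strength $a\ll\beta_1$, w.h.p. $S^t\le\epsilon$ throughout $[T,2T]$.*

In the plane, therefore, the threshold is $1/K$ at the optimum and $\log(N/K^2)/K$ at $\lambda=1$. The degrees give no warning of this. All in-degrees $\sum_mA_{nm}$ equal $1+o(1)$, so the formula of Ref. [5], applied here, would promise error-free control of almost every target at $\lambda=1$. Our last theorem shows that the obstruction needs low dimension, large size, and disorder together.

**Theorem 3.** *Assume (3), let $\lambda=1$, and suppose one of the following: $d\ge4$; or $d\in\{2,3\}$ and $L\ll\xi$; or the weights in each column have been rescaled to have average exactly one. If $(\log T)/N\ll\mu\le1$, the proportional controller holds any target w.h.p.*

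The length $\xi$ comes from an argument of Imry–Ma type [6]. The mean weight in a region of side $\ell$ fluctuates by $(K\ell^d)^{-1/2}$, while activity leaks out of it at rate $\ell^{-2}$. For $d<4$ the fluctuation wins once $\ell\gg\xi$, so no coupling balances all regions at once. To turn this into a proof we first study the linear problem, and then restore noise and saturation. Four lemmas are proved in the Supplemental Material.

We begin by passing from nodes to columns. Let $W_x$ be the average weight in column $x$, truncated to $[1/2,2]$. By Hoeffding's inequality and (3), w.h.p. $\max_x|W_x-1|\le K^{-1/4}$, and no truncation occurs. Viewing $W$ as a diagonal matrix, put $M=gPW$. This matrix has nonnegative entries and the same nonzero eigenvalues as $A$. It is self-adjoint and positive semidefinite for the inner product $(f,f')=\sum_xW_xf_xf'_x$. We write $M_D$ for its restriction to a set $D$, and $\langle f\rangle$ for the average of $f$ over $\mathbb T$.

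For a broadcast signal, let $p_x^t$ be the conditional firing probability at time $t\ge1$ of the nodes in column $x$. Define the firing noise

$$\zeta_x^t=K^{-1}\sum_{m:\,x_m=x}w_m\big(s_m^t-E[s_m^t\mid\text{past}]\big).$$

Then, exactly,

$$p^{t+1}=\sigma(Mp^t+v^t+gP\zeta^t), \tag{6}$$

with $v^t=u^t$ and $E[S^t\mid\text{past}]=\langle p^t\rangle$. For a general controller of strength $a$, define $p_x^t$ by omitting $u_n^{t-1}$ from the firing probability, which changes it by at most $a$. Then (6) holds with $\|v^t\|_\infty\le Ca$, and $E[S^t\mid\text{past}]$ is within $a$ of $\langle p^t\rangle$.

On what scales does the linear part of (6) look homogeneous? Take a cube $B$ whose side $\ell$ tends to infinity with $K$, and give it periodic boundary conditions. Let $\lambda_B$ and $r>0$ be the Perron eigenvalue and eigenvector of $PW$ on it. Then

$$Q(x,y)=\frac{P(x,y)W_yr_y}{\lambda_Br_x}$$

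is a reversible Markov kernel, with conductances $c_{xy}=W_xr_xP(x,y)W_yr_y$ and stationary law $\pi_x\propto W_xr_x^2$. Call the *rim* of $B$ the set of its sites from which $P$, acting on $\mathbb T$, can leave $B$. For $x$ off the rim,

$$M(x,y)=g\lambda_B\,r_x\,Q(x,y)/r_y. \tag{7}$$

**Lemma 1.** *Put $\Delta=K^{-1/2}\ell^{2-d/2}$ for $d\le3$, and $\Delta=K^{-1/2}(\log\ell)^{3/2}$ for $d\ge4$. There is a deterministic $E_\ell$ such that, for $0<\delta\le1$, the following holds with probability at least $1-Ce^{-c\delta^2/\Delta^2}$: $\max r/\min r\le e^\delta$ and, if $d\le3$, $|\log\lambda_B-E_\ell|\le\ell^{-2}$.*

The matrix $PW$ is a weakly disordered Anderson model, and the scales in Lemma 1 and Eq. (5) are familiar from that subject [14]. Elgart [15] reached the corresponding energy scale on the cubic lattice up to an arbitrarily small power, and the logarithmic growth in (5) is known for continuum white noise [16]. We need uniform bounds on $r$ with no loss in the scale. We obtain them by combining concentration with heat kernel estimates, in the spirit of quantitative homogenization [17].

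Let $d\le3$, and suppose $e^{-1}\le r\le1$. Choose a $C/\ell$-Lipschitz cutoff $0\le\phi\le1$, supported in a central cube of side between $\ell/4$ and $\ell/2$, and equal to one on at least $c\ell^d$ sites. Then $f=r\phi$ satisfies

$$(f,PWf)=\lambda_B(f,f)-\tfrac12\sum_{x,y}c_{xy}(\phi_x-\phi_y)^2\ge\lambda_B(1-C\ell^{-2})(f,f). \tag{8}$$

Fix $\ell_*=\lfloor c_*\xi\rfloor$, with $c_*\le1$ so small that the event of Lemma 1 with $\delta=1$ has probability at least $3/4$ for $\ell\le\ell_*$. Two concentric cubes with sides $\ell\le\ell'\le\min(2\ell,\ell_*)$ then both satisfy it with positive probability. Using the function $f$ of each as a trial function in the other gives $|E_\ell-E_{\ell'}|\le C\ell^{-2}$. Summing over dyadic scales gives $|E_\ell-E_{\ell_*}|\le C\ell^{-2}$.

We define $g_*=e^{-E_{\ell_*}}$ and $M_*=g_*PW$. Since $\lambda_B$ lies between the extreme values of $W$, we have $g_*\to1$. Call a cube *$\delta$-good* if

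$$\max r/\min r\le e^\delta,\qquad|\log(g_*\lambda_B)|\le C_1\ell^{-2},$$

and *good* if it is $1$-good. For a suitable $C_1$ and all $\ell\le\ell_*$, a cube is good with probability at least $3/4$, and

$$\Pr(B\text{ is not }\delta\text{-good})\le C\exp[-c\delta^2(\xi/\ell)^{4-d}]. \tag{9}$$

Call a set $D$ *$\ell$-regular* if each of its sites lies in a good cube of side $\ell$, at distance at least $\ell/4$ from the rim.

**Lemma 2.** *Let $D$ be $\ell$-regular and $|\log(g/g_*)|\le\ell^{-2}$. Then $\|M_D^j\mathbf 1\|_\infty\le Ce^{Cj/\ell^2}$ for all $j$. There is also a time $\tau_\ell\asymp\ell^2$ such that, if the cube of $x$ is contained in $D$, then $(M_D^j\mathbf 1)_x\ge c$ for $j\le\tau_\ell$, and $M_D^{\tau_\ell}(x,y)\ge c\ell^{-d}$ for $|x-y|\le\sqrt{\tau_\ell}$.*

Say that a cube of side $\ell$ has *excess* $\Gamma$ if it supports a function $0\le f\le1$ with $(f,f)\ge c\ell^d$ and $(f,M_*f)\ge(1+\Gamma\ell^{-2})(f,f)$. By (8), every good cube has excess $-C$.

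**Lemma 3.** *For fixed $\Gamma\ge1$, a cube of side $\ell\le\ell_*$ has excess $\Gamma$ with probability at least $\frac14\exp[-C\Gamma^2(\xi/\ell)^{4-d}]$.*

*Proof of Eq. (5).* Choose $\ell$ with $(\xi/\ell)^{4-d}\sim J\log(L/\xi)$, where $J$ is a constant, so that $\ell^{-2}\asymp\beta_1$. If $J$ is small, each of at least $(L/\xi)^d$ disjoint cubes has excess $1$, independently, with probability at least $\xi/(4L)$. Since $d\ge2$, w.h.p. one of them does, and so $\lambda_*\ge1+c\beta_1$.

If $J$ is large, (9) and a union bound over $C(L/\ell)^d$ cubes show that w.h.p. $\mathbb T$ is $\ell$-regular. Let $h$ be a suitable constant multiple of $\tau_\ell^{-1}\sum_{j<\tau_\ell}M_*^j\mathbf 1$. The sum for $M_*h-h$ telescopes, and Lemma 2 gives

$$1\le h\le C,\qquad M_*h\le(1+C\beta_1)h. \tag{10}$$

Hence $\lambda_*\le1+C\beta_1$. ∎

We now restore noise and saturation. Inhibition makes the dynamics of the nodes non-monotone, but the noiseless part of (6) is monotone. The next lemma trades the noise for a small extra input. Its proof subtracts a linear response to the noise, as is done for reflected stochastic equations [18].

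**Lemma 4.** *Suppose $g\asymp1$, $1\le h\le C$, and $Mh\le(1+\gamma)h$ with $0<\gamma\le1$. Let $\eta>0$. Under any controller, outside an event of probability*

$$CTL^d\exp\Big[-\frac{c\,\eta^2K}{\log L+\gamma^{-1}L^{-d}}\Big],$$

*the following holds up to time $2T$. We have $|S^t-E[S^t\mid\mathrm{past}]|\le\eta$, and there are vectors $\underline p^t\le p^t\le\overline p^t$, within $C\eta$ of $p^t$ at every site, such that*

$$\underline p^{t+1}\le\sigma(M\underline p^t+v^t+b),\qquad\overline p^{t+1}\ge\sigma(M\overline p^t+v^t-b),\qquad b=C\gamma\eta. \tag{11}$$

In the setting of Theorem 1, Eq. (10) lets us take $\gamma=C(\beta+\beta_1)$. Then $\gamma L^d\ge1$, and $\gamma\le C\beta K^{1/5}$ by (3). With $\eta=K^{-1/3}$, the conclusion of Lemma 4 holds w.h.p., and $cK^{-7/3}\le b\ll\beta$. From here on we work on this event.

*Proof of Theorem 1(a).* Fix a constant $J>8/\epsilon^2$ and put $\tau=\lceil J/\mu\rceil$. Since $\mu\gg\xi^{-2}$, we can choose $\ell$ with $\tau\ll\ell^2\ll\xi^2$. Let $\delta\to0$ so slowly that the right side of (9) tends to zero. Pack the torus with disjoint cubes of side $\ell$. By Markov's inequality, w.h.p. the $\delta$-good ones cover all but a fraction $o(1)$ of it.

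In one such cube, starting at a time $t$, drive an idealized dynamics with the actual control values:

$$q^0=p^t,\qquad q^{j+1}=\sigma(Qq^j+u^{t+j}).$$

Let $H_x^j$ be the probability that the $Q$-chain from $x$ has visited the rim by time $j$. Thus $H^j=1$ on the rim, and $H^{j+1}=QH^j$ off it. Put

$$\rho=\max\{g\lambda_B,(g\lambda_B)^{-1}\},\qquad\kappa=2[(\rho^\tau e^\delta-1)\mu+b].$$

Because $\tau(\beta+\ell^{-2})\to0$, we have $\rho^\tau\to1$ and $\tau\kappa\to0$. We claim that, for $j\le\tau$,

$$\underline p^{t+j}\le\frac{\rho^j\,r}{\min r}\,(q^j+H^j+j\kappa),\qquad\overline p^{t+j}\ge\frac{\rho^{-j}\,r}{\max r}\,(q^j-H^j-j\kappa)^+. \tag{12}$$

Both bounds hold at $j=0$. They hold on the rim because $\underline p\le1$ and $\overline p\ge0$. Off the rim, put $\theta=\rho^{j+1}r_x/\min r\ge1$. By (7) and induction,

$$(M\underline p^{t+j})_x+u^{t+j}+b\le\theta\big[(Qq^j)_x+u^{t+j}+H_x^{j+1}+(j+1)\kappa\big].$$

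The first bound now follows from (11) and $\sigma(\theta(y+z))\le\theta(\sigma(y)+z)$, valid for $z\ge0$. The second follows in the same way, using $\theta=\rho^{-j-1}r_x/\max r\in[1/2,1]$ and $\sigma(\theta(y-z))\ge\theta(\sigma(y)-z)^+$.

Since $\tau\ll\ell^2$, the exit estimate (S3) of the Supplemental Material shows that $H^\tau$ has average $o(1)$. Also $\pi_x=(1+o(1))\ell^{-d}$. Let $\bar q_j$ be the mean of $\sum_x\pi_xq_x^j$ over the $\delta$-good cubes. By (12), $\bar q_j=S^{t+j}+o(1)$, uniformly in $t$ and $j$.

For $y,u\in[0,1]$ we have $u(1-y)\le\sigma(y+u)-y\le u$, and symmetrically for negative $u$. As $Q$ preserves $\pi$, it follows that

$$\bar q_{j+1}-\bar q_j=\theta_j\,\mu\,[\hat S-\bar q_j+o(1)],\qquad0\le\theta_j\le1,$$

with $\theta_j\ge\epsilon/2$ whenever $|\bar q_j-\hat S|\ge\epsilon/2$. So $|\bar q_j-\hat S|$ falls by at least $\mu\epsilon^2/8$ per step until it is below $\epsilon/2$, and then stays there. Therefore $|S^{t+\tau}-\hat S|\le\epsilon$ for every $1\le t\le2T-\tau$. Since $\tau<T$, the target is held. ∎

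*Proof of Theorem 3.* Take the whole torus as a single cube with no rim, so that $g\lambda_B=1$ and $H=0$. W.h.p. $\max r/\min r\to1$, by Lemma 1 in the first two cases and because $r$ is constant in the third. Apply Lemma 4 with $h=r/\min r$ and $\gamma=\mu$. Since $\min(K/\log L,\mu N)\gg\log T$, its conclusion holds w.h.p. for some $\eta\to0$, and then $b\ll\mu$. The preceding proof now applies. ∎

*Proof of Theorem 1(b) and the rest of Theorem 2.* Put $a'=Ca+b\ll\beta$, and define the monotone maps $F_\pm(f)=\sigma(Mf\pm a')$. By (11),

$$\underline p^{t+1}\le F_+(\underline p^t),\qquad\overline p^{t+1}\ge F_-(\overline p^t). \tag{13}$$

This is all that we use about the controller. Passing to subsequences, we may assume that $\beta\xi^2$ is either bounded or tends to infinity.

Suppose first that $\beta\xi^2\to\infty$ and $g<g_*$. Choose $\beta^{-1}\ll\ell^2\ll\xi^2$. W.h.p. disjoint good cubes of side $\ell$ cover all but a fraction $o(1)$ of the torus, and in each of them $g\lambda_B\le e^{-c\beta}$. The induction used for (12) gives

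$$\underline p^{t+j}\le\frac r{\min r}\,(e^{-c\beta j}+H^j+ja').$$

Taking $j=\lceil J/\beta\rceil$ with $J$ large, we get $S^t\le\epsilon$ throughout $[T,2T]$. This proves (b) in this case. It also completes Theorem 2, because $\lambda=1$ means $g=g_*/\lambda_*$, and then (5) gives $g_*-g\asymp\beta_1\gg\xi^{-2}$.

In the remaining cases we show that amplifying regions percolate, that activity invades them, and that it then forgets its initial level.

*Amplifying regions.* If $\beta\xi^2\to\infty$ and $g>g_*$, take $\ell=\lceil C\beta^{-1/2}\rceil$ with $C$ large, and call the good cubes of side $\ell$ *sources*. If $\beta\xi^2$ is bounded, take $\ell=\ell_*$, and call the cubes of excess $\Gamma$ sources, with $\Gamma$ a large constant. In both cases $\ell^{-2}\asymp\beta$, and a cube is a source with probability at least $c$. A source supports a function with

$$0\le f\le1,\qquad(f,f)\ge c\ell^d,\qquad(f,Mf)\ge(1+c\beta)(f,f). \tag{14}$$

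Divide the torus into a grid of rectangular blocks with sides between $J\ell$ and $2J\ell$. For a block $B$, let $B^+$ and $D=D_B$ be the unions of the $3^d$ and $5^d$ blocks centered on it. Call $B$ *open* if it contains a source and $D$ is $\ell'$-regular, where $\ell'=\lfloor\ell/J'\rfloor$. By (9), a block fails to be open with probability at most

$$(1-c)^{J^d}+C(JJ')^d\exp(-cJ'^{\,4-d}).$$

We make this as small as we like by choosing the integer $J$, and then $J'$, large. We also take $J'$ large enough that $|\log(g/g_*)|\le\ell'^{-2}$.

Openness has a fixed range of dependence on the grid of blocks. Such a field dominates independent site percolation, with a density that tends to one as its own density does [19]. For $d\ge2$ and any $\epsilon'>0$, independent percolation of high enough density has a cluster filling a fraction $1-\epsilon'$ of a box, with probability tending to one as the box grows [20]. Hence we can fix $J,J'$ so that w.h.p. there is a connected family $\mathcal C$ of open blocks whose union $U$ misses at most a fraction $10^{-d}\epsilon/2$ of the torus.

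We claim that there are a time $\tau\le C/\beta$ and a constant $C_2\ge1$ such that, for every open block,

$$\|M_D^j\mathbf 1\|_\infty\le C_2\quad(j\le\tau),\qquad M_D^\tau(x,y)\ge\frac3{|B|}\quad(x,y\in B^+). \tag{15}$$

To see this, chain the last bound of Lemma 2 through a bounded number $k$ of balls of radius $\sqrt{\tau_{\ell'}}/4$ inside $B^+$. This gives $M_D^{k\tau_{\ell'}}(x,y)\ge c\ell^{-d}$ for all $x,y\in B^+$. Inserting $j$ further steps between two such passages, we find

$$M_D^{2k\tau_{\ell'}+j}(x,y)\ge c\ell^{-2d}(f,M_D^jf)\ge c\ell^{-d}(1+c\beta)^j.$$

The last step uses (14) and Jensen's inequality for the positive semidefinite matrix $M_D$. Taking $j=\lceil C/\beta\rceil$ with $C$ large gives the second part of (15), and Lemma 2 gives the first.

*Invasion.* Let $f$ be supported on an open block $B$, with $0\le f\le1/C_2$. Then $M_D^jf\le1$ for $j\le\tau$, so induction gives $F_-^j(f)\ge M_D^jf-a'\sum_{i<j}M_D^i\mathbf 1$ on $D$. Since $\tau a'\to0$, Eq. (15) yields

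$$F_-^\tau(f)\ge\frac3{|B|}\sum_{x\in B}f_x-o(1)\quad\text{on }B^+. \tag{16}$$

Assume $S^t>\epsilon$ throughout $[T,2T]$, since otherwise there is nothing to prove. Put $\theta=\epsilon/C_2$. At each such time, $p^t$ has average at least $\epsilon/2$ on some $B\in\mathcal C$. Applying (16) to $f=p^t\mathbf 1_B/C_2$ gives $\overline p^{t+\tau}\ge\theta$ on that block. Applying it to $f=\theta\mathbf 1_B$ gives $F_-^\tau(\theta\mathbf 1_B)\ge\theta\mathbf 1_{B^+}$ for every open $B$.

The lower bound $\theta$ therefore spreads through $\mathcal C$ by one block every $\tau$ steps. As $|\mathcal C|\tau\le CN^2\ll T$, we obtain $\overline p^t\ge\theta\mathbf 1_U$ for all $t\in[5T/4,2T]$. Set

$$f^0=\max_{0\le j<\tau}F_-^j(\theta\mathbf 1_U).$$

Then $\overline p^t\ge f^0$ for $t\in[3T/2,2T]$. Moreover $F_-(f^0)\ge f^0$, because $F_-^\tau(\theta\mathbf 1_U)\ge\theta\mathbf 1_U$.

*Loss of memory.* The iterates $F_-^j(f^0)$ increase, the iterates $F_+^j(\mathbf 1)$ decrease, and the former lie below the latter. So for some $j\le1/a'\ll T$, the vectors $q=F_-^j(f^0)$ and $q'=F_+^j(\mathbf 1)$ satisfy

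$$\langle F_-(q)-q\rangle+\langle q'-F_+(q')\rangle\le a'. \tag{17}$$

By (13), $\langle q\rangle-o(1)\le S^{2T}\le\langle q'\rangle+o(1)$. Neither vector depends on the controller or the initial state. It remains to show that $f=q'-q\ge0$ is small on average.

We test each vector against the other's equation, as in the uniqueness argument of Brezis and Oswald [21]. Let $e=(Mq-1)^+$ and $e'=(Mq'-1)^+\ge e$ be the inputs lost to saturation. By (17), the identities $Mq=q+e$ and $Mq'=q'+e'$ hold up to errors of mean absolute value at most $2a'$. Since $(q,Mq')=(q',Mq)$,

$$(q,e'-e)\le(f,e)+Ca'L^d.$$

Where $e>0$ we have $F_-(q)\ge1-a'$, and hence $f\le1-q\le a'+F_-(q)-q$. As $e$ is bounded, (17) gives $(f,e)\le Ca'L^d$. Since $q\ge\theta$ on $U$, it follows that $\psi=|Mf-f|$ satisfies

$$\sum_{x\in U}\psi_x\le Ca'L^d/\theta. \tag{18}$$

Now take $B\in\mathcal C$ with $D_B\subset U$. On $D$ we have $M_Df\le f+\psi$, and so $M_D^\tau f\le f+\sum_{i<\tau}M_D^i\psi$. Sum this over $B$. By self-adjointness, the column sums of $M_D^i$ are at most $4C_2$, so (15) gives

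$$3\sum_Bf\le\sum_Bf+4C_2\tau\sum_D\psi.$$

The sets $D_B$ have bounded overlap. Each block outside $\mathcal C$ excludes at most $5^d$ blocks from this estimate, each at most $2^d$ times its size. The excluded blocks therefore cover at most a fraction $\epsilon/2$ of the torus. By (18),

$$\langle f\rangle\le\epsilon/2+C\tau a'/\theta=\epsilon/2+o(1).$$

This proves (b) with $S_*=\langle q'\rangle$. ∎

The same arguments give the steady-state error studied in Ref. [5]. With saturation included and noise omitted, a steady state solves $p=\sigma(Mp+u)$, where $u=\mu(\hat S-S)$ and $S=\langle p\rangle$. Its relative error is $R=-u/(\mu\hat S)$.

**Corollary.** *In the setting of Theorem 1, let $a_-\ll\beta\ll a_+\le1$. W.h.p., for all gains and targets, every steady state with $S\in(\epsilon,1-\epsilon)$ and $|S-S_*|>\epsilon$ satisfies*

$$a_-\le\mu\hat S\,|R|\le a_+.$$

*Proof.* If $|u|\le a_-$, the constant sequence $\underline p=\overline p=p$ satisfies (13), and the proof of (b) gives $S\le\epsilon$ or $|S-S_*|\le\epsilon$. If $u\ge a_+$, then $p\ge\sigma(Mp+a_+)$. The second bound in (12), with constant input $a_+$, then applies with $q^j\ge1-(1-a_+)^j$. It gives $S\ge1-e^{-J}-o(1)>1-\epsilon$. If $u\le-a_+$, the first bound likewise gives $S<\epsilon$. ∎

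In summary, for a lattice of large columns with random output weights, we found the order of the weakest signal that controls the firing rate, and showed that proportional feedback attains it. In two and three dimensions there is a crossover at $N\approx K\xi^d$ nodes, which is $K^2$ in the plane. Well below that size, a network with $\lambda=1$ can be steered by a signal little larger than $1/N$, in agreement with Ref. [5]. Well above it, and within the range (3), the least strength is of order $K^{-2/(4-d)}$ and is attained at $\lambda>1$. At $\lambda=1$ only the most excitable region is balanced, and the bulk of the network is subcritical.

We have not treated $d=1$, the crossover $L\asymp\xi$, long-range connections, or weights that vary independently from synapse to synapse. Within the model, the last case of Theorem 3 offers a remedy: normalizing the weights column by column restores control by very weak signals, which tuning the global coupling cannot do.

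## Supplemental Material

We use two standard tools. The first is Delmotte's estimates [22]. Let $Q$ be a reversible kernel on $\mathbb Z^d$ whose conductances are within fixed constant factors of $P$, and let $|\cdot|$ be the maximum norm. Then

$$Q^j(x,y)\le Cj^{-d/2}e^{-c|x-y|^2/j},\qquad Q^j(x,y)\ge cj^{-d/2}\ \text{ if }|x-y|\le\sqrt j,\ j\ge d^2. \tag{S1}$$

His Hölder estimate, applied to $Q^jf$ with $|f|\le1$, gives some $\alpha\in(0,1/4]$ with

$$\sum_y|Q^j(x,y)-Q^j(x',y)|\le C\big(|x-x'|/\sqrt j\big)^{2\alpha}. \tag{S2}$$

The upper bound in (S1) and the strong Markov property imply

$$\Pr(\text{the chain moves a distance }s\text{ within }j\text{ steps})\le Ce^{-cs^2/j}. \tag{S3}$$

We apply these to a periodic cube by lifting its chain to $\mathbb Z^d$.

The second tool concerns a Lipschitz function $F$ of a standard Gaussian vector [23]. For $\nu\ge2$,

$$\|F-EF\|_\nu\le C\sqrt\nu\,\big\||\nabla F|\big\|_\nu,\qquad\Pr(|F-EF|>s)\le2e^{-cs^2/\mathrm{Lip}(F)^2}. \tag{S4}$$

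By our assumption on the density, $w_m=\varphi(G_m)$ with $G_m$ independent standard Gaussians. Here $\varphi$ is increasing and Lipschitz, and $\varphi'\ge c$ on $[-2,2]$. The vector $V=\log W$ is then a $CK^{-1/2}$-Lipschitz function of $G$.

*Proof of Lemma 1.* We may assume that $\Delta$ is small, since otherwise the claim is trivial. Replace $W$ by $W^\theta$, with $0\le\theta\le1$. All estimates will be uniform in $\theta$. Put $Z=\log r$, normalized so that $\sum_xZ_x=0$.

For $d\le3$ take $\alpha$ from (S2), for conductances built from $W\in[1/2,2]$ and $\max r/\min r\le e$, and set $\nu=4d/\alpha$. For $d\ge4$ take $\alpha=0$ and $\nu=2d\log\ell$. Define

$$X_{xx'}=C_0\,(Z_x-Z_{x'})\Big(\frac\ell{|x-x'|}\Big)^\alpha,\qquad\omega=\Big(\ell^{-2d}\sum_{x\ne x'}|X_{xx'}|^\nu\Big)^{1/\nu}.$$

We can fix the constant $C_0$ so that

$$\max Z-\min Z\le\omega/3. \tag{S5}$$

For $d\ge4$ this holds because $\ell^{2d/\nu}=e$. For $d\le3$, average $Z$ over the balls of radius $2^{-k}\ell$ about a site. By Hölder's inequality, successive averages differ by at most $C2^{-k(\alpha-2d/\nu)}\omega/C_0$. These differences are summable in $k$. The first ball is the whole cube and the last is the site itself, which gives (S5).

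Next we bound the sensitivity to the weights. Differentiating the eigenvalue equation $Z_x+\log\lambda_B=\log\sum_yP(x,y)e^{V_y+Z_y}$ gives

$$\frac{\partial\log\lambda_B}{\partial V_y}=\pi_y,\qquad\frac{\partial(Z_x-Z_{x'})}{\partial V_y}=\sum_{j\ge1}[Q^j(x,y)-Q^j(x',y)].$$

On $\{\omega<3\}$, Eq. (S5) lets us apply (S1) and (S2). For $j\le\ell^2$, interpolation between them bounds the Euclidean norm in $y$ of the $j$th term by $Cj^{-d/4}(|x-x'|/\sqrt j)^\alpha$. The spectrum of $Q$ is nonnegative, and comparison with $P$ gives a spectral gap of at least $c\ell^{-2}$. So beyond $j=\ell^2$ the norm decays at that rate.

The sum over $j$ is thus at most $C\ell^{2-d/2}(|x-x'|/\ell)^\alpha$ for $d\le3$, and $C\log\ell$ for $d\ge4$. In both cases, with gradients taken in $G$,

$$|\nabla X_{xx'}|\le C\Delta/\sqrt\nu,\qquad|\nabla\omega|\le C\Delta/\sqrt\nu\qquad\text{a.e. on }\{\omega<3\}. \tag{S6}$$

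We now show that $\omega$ rarely leaves this set. The Lipschitz function $F_{xx'}=\sigma(2-\omega)X_{xx'}$ has mean zero, because by translation invariance $E[\sigma(2-\omega)Z_x]$ does not depend on $x$. By (S6),

$$|\nabla F_{xx'}|\le C\Delta\nu^{-1/2}(1+|X_{xx'}|)\mathbf 1_{\{\omega\le2\}}.$$

Apply the first inequality in (S4), raise it to the power $\nu$, and average over pairs. The result is $E[(\sigma(2-\omega)\omega)^\nu]\le(C\Delta)^\nu$. Hence, for some $C'$,

$$\Pr(C'\Delta<\omega\le1)\le1/4. \tag{S7}$$

By (S6), $\min(\omega,2)$ is globally $C\Delta$-Lipschitz. Its mean is continuous in $\theta$ and vanishes at $\theta=0$. Suppose the mean equaled $C''\Delta$ for some $\theta$, with $C''$ a large constant. Since $\Delta$ is small, concentration would then place $\omega$ in $(C'\Delta,1]$ with probability above $1/2$, contradicting (S7). So at $\theta=1$ the mean is below $C''\Delta$. Concentration and (S5) give the bound on $\max r/\min r$.

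Finally, let $d\le3$. The function $\log\lambda_B=\lim_jj^{-1}\log\operatorname{tr}(Pe^V)^j$ is convex in $V$, as a limit of logarithms of sums of exponentials. On the set where $W\in[1/2,2]$ and $\max r/\min r\le e$, its gradient $\pi$ has norm at most $C\ell^{-d/2}$. By convexity, its restriction to that set is $C\ell^{-d/2}$-Lipschitz. Extend the restriction to all $V$ with the same constant, and let $E_\ell$ be the mean of the extension. As a function of $G$ the extension is $C\Delta\ell^{-2}$-Lipschitz, so (S4) completes the proof. ∎

*Proof of Lemma 2.* Take $\tau_\ell=\lfloor c_0\ell^2\rfloor$ with $c_0$ small. Consider a path from $x$ of length at most $\tau_\ell$ that avoids the rim of its cube before its last site. By (7), its weight under $M$ is within a factor $e^2$ of its probability under $Q$. By (S3), the chain reaches the rim by time $\tau_\ell$ with probability at most $e^{-2}/2$.

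Let $Y=\max_{j\le\tau_\ell}\|M_D^j\mathbf 1\|_\infty$. Splitting paths at their first visit to the rim gives $Y\le e^2+Y/2$. So $Y\le2e^2$, and the first claim follows by iteration. Keeping only paths that avoid the rim gives $(M_D^j\mathbf 1)_x\ge c$.

For $|x-y|\le\sqrt{\tau_\ell}$, Eq. (S1) gives $Q^{\tau_\ell}(x,y)\ge c\tau_\ell^{-d/2}$ for the lifted chain. Paths that visit the rim contribute at most $\max_{j\le\tau_\ell}Cj^{-d/2}e^{-c\ell^2/j}$. For small $c_0$ this is less than half of the lower bound, which proves the last claim. ∎

*Proof of Lemma 3.* Let $\mathcal E$ be the event that the cube is good, that all its column averages lie in $[3/4,3/2]$, and that in each column at least half of the $G_m$ lie in $[-1,1]$. For large $K$, $\Pr(\mathcal E)\ge1/2$.

Add $\theta=C'\Gamma\ell^{-2}=o(1)$ to every $G_m$ in the cube. For a configuration in $\mathcal E$, this produces weights with $W'_x\ge(1+c\theta)W_x$. Take $f$ from (8) and put $f'=Wf/W'\le f$. Passing from $(W,f)$ to $(W',f')$ leaves the numerator of the Rayleigh quotient unchanged, and divides the denominator by a factor between $1+c\theta$ and $4$. For large $C'$, the shifted cube therefore has excess $\Gamma$.

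The shift has squared length $\theta^2K\ell^d=C'^2\Gamma^2(\xi/\ell)^{4-d}$. The Cauchy–Schwarz inequality, applied to the ratio of the two Gaussian densities, shows that the shifted event has probability at least $\Pr(\mathcal E)^2e^{-\theta^2K\ell^d}$. ∎

*Proof of Lemma 4.* Put $\tilde M=M/(1+2\gamma)$, so that $h-\tilde Mh\ge\gamma h/3$. Define $z^1=0$ and $z^{t+1}=\tilde Mz^t+gP\zeta^t$. Since $gP\zeta=M(\zeta/W)$, each $z_x^t$ is a linear combination of the bounded martingale differences $s_m^i-E[s_m^i\mid\text{past}]$. The coefficients depend only on the network. By self-adjointness, their squares sum to at most

$$\frac CK\sum_{j\ge1}\sum_y\tilde M^j(x,y)^2\le\frac CK\sum_{j\ge1}\tilde M^{2j}(x,x)\le\frac CK(I-\tilde M)^{-1}(x,x).$$

To bound the right side, write $f=h\phi$. Then

$$(f,(I-\tilde M)f)=\sum_xW_xh_x(h-\tilde Mh)_x\phi_x^2+\tfrac12\sum_{x,y}W_xh_x\tilde M(x,y)h_y(\phi_x-\phi_y)^2,$$

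which is at least $c\,\phi^\top(\gamma+I-P)\phi$. Also $(I-\tilde M)^{-1}(x,x)=W_x\sup_ff_x^2/(f,(I-\tilde M)f)$. Therefore

$$(I-\tilde M)^{-1}(x,x)\le C(\gamma+I-P)^{-1}(x,x)\le C(\gamma^{-1}L^{-d}+\log L),$$

where the last step is a Fourier sum and uses $d\ge2$. The Azuma–Hoeffding inequality and a union bound now give $|z_x^t|\le\eta$ for all $x$ and $t\le2T$, outside an event of the stated probability. The bound on $S^t$ follows from Hoeffding's inequality in the same way.

On this event $y^t=\eta h+z^t$ lies in $[0,C\eta]$. Since $M=\tilde M+2\gamma\tilde M$,

$$My^t+gP\zeta^t\le y^{t+1}+b.$$

Put $\underline p^t=p^t-y^t$. The function $\sigma$ is increasing and $1$-Lipschitz, and $y^{t+1}\ge0$, so (6) gives $p^{t+1}\le\sigma(M\underline p^t+v^t+b)+y^{t+1}$. This is the first inequality in (11). The second follows in the same way with $\overline p^t=p^t+\eta h-z^t$. ∎

---

[1] O. Kinouchi and M. Copelli, Nature Physics **2**, 348 (2006).

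[2] W. L. Shew and D. Plenz, The Neuroscientist **19**, 88 (2013).

[3] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Physical Review Letters **106**, 058101 (2011).

[4] D. B. Larremore, W. L. Shew, E. Ott, F. Sorrentino, and J. G. Restrepo, Physical Review Letters **112**, 138103 (2014).

[5] K. Finlinson, W. L. Shew, D. B. Larremore, and J. G. Restrepo, arXiv:1912.06690; Physical Review Research **2**, 033450 (2020).

[6] Y. Imry and S.-k. Ma, Physical Review Letters **35**, 1399 (1975).

[7] M. Aizenman and J. Wehr, Communications in Mathematical Physics **130**, 489 (1990).

[8] P. Dario, M. Harel, and R. Peled, arXiv:2101.01711.

[9] P. Villa Martín, J. A. Bonachela, and M. A. Muñoz, Physical Review E **89**, 012145 (2014).

[10] A. V. Goltsev, S. N. Dorogovtsev, J. G. Oliveira, and J. F. F. Mendes, Physical Review Letters **109**, 128702 (2012).

[11] P. Moretti and M. A. Muñoz, Nature Communications **4**, 2521 (2013).

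[12] H. Tanaka and D. R. Nelson, arXiv:1811.07433.

[13] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, IEEE Transactions on Automatic Control **57**, 2235 (2012).

[14] B. I. Halperin and M. Lax, Physical Review **148**, 722 (1966).

[15] A. Elgart, Duke Mathematical Journal **146**, 331 (2009).

[16] K. Chouk and W. van Zuijlen, Annals of Probability **49**, 1917 (2021); Y.-S. Hsu and C. Labbé, Stochastics and Partial Differential Equations: Analysis and Computations **11**, 1089 (2023).

[17] A. Gloria and F. Otto, Annals of Probability **39**, 779 (2011).

[18] D. Nualart and E. Pardoux, Probability Theory and Related Fields **93**, 77 (1992).

[19] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, Annals of Probability **25**, 71 (1997).

[20] J.-D. Deuschel and A. Pisztora, Probability Theory and Related Fields **104**, 467 (1996).

[21] H. Brezis and L. Oswald, Nonlinear Analysis **10**, 55 (1986).

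[22] T. Delmotte, Revista Matemática Iberoamericana **15**, 181 (1999).

[23] G. Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167 (Springer, 1986).
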